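# Nonparametric Personalized Pricing without Concavity: The Exact Order of the Minimax Regret

Claude

*Autonomous unpublished manuscript*

**Abstract.** A firm that prices on the basis of customer covariates must learn demand while it sells. With $d$ covariates and horizon $T$, Chen and Gallego (2021) obtain regret $O(T^{(d+2)/(d+4)}\log^2T)$ for Lipschitz, locally concave revenue functions. We drop concavity, uniqueness of the optimal price and continuity of the revenue. Two conditions are kept: some optimal price is Lipschitz in the covariates, and mispricing costs at most a quadratic. For every $d\ge2$, we show that the minimax regret over this larger class is
$$\Theta\Big(T^{\frac{d+2}{d+4}}(\log\log T)^{\frac{2}{d+4}}\Big).$$
The same rate holds for any number $m<d$ of products. The lower bound, including its iterated logarithm, applies to fully adaptive policies. When local concavity is restored, a variant of our policy has regret $O(T^{(d+2)/(d+4)})$ for all $d\ge1$.

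## 1. Introduction

An online seller often sees a customer's profile before quoting a price. If it does not know how the profile affects demand, it has to experiment, and experiments lose revenue. The cumulative loss relative to a fully informed seller is called the regret.

Chen and Gallego (2021) study this problem without a parametric model. They prove an upper bound $O(T^{(d+2)/(d+4)}\log^2T)$ and a lower bound $\Omega(T^{(d+2)/(d+4)})$. Their policy repeatedly narrows a price interval around the best price found so far. This relies on local concavity: revenue must fall at least quadratically away from a unique peak, for each customer and for each rectangular group of customers.

Local concavity can fail in simple markets. A mixture of two customer segments can have two equally profitable prices, and unit-elastic demand makes revenue flat. Two difficulties then arise. First, a price that earns almost the optimal revenue can be far from the optimal price, so narrowing the interval is unsafe. Second, testing every price for every group of similar customers raises the exponent of the regret to $(d+3)/(d+5)$.

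We determine the cost of these difficulties up to constants. For one product, the results are as follows.

| Conditions | Earlier upper bound | This paper |
|---|---|---|
| No concavity, $d\ge2$ | $O(T^{\frac{d+3}{d+5}})$, by discretization | $\Theta\big(T^{\frac{d+2}{d+4}}(\log\log T)^{\frac2{d+4}}\big)$ |
| Those of Chen and Gallego, $d\ge1$ | $O(T^{\frac{d+2}{d+4}}\log^2T)$ | $O(T^{\frac{d+2}{d+4}})$ |

The first row is the main contribution (Theorems 1 and 2). It gives a smaller regret than Chen and Gallego's theorem under weaker assumptions, and it cannot be improved. Together with the second row (Proposition 1), it shows that for $d\ge2$ local concavity is worth exactly a factor $(\log\log T)^{2/(d+4)}$. For $d=1$ without concavity, we obtain the exponent $3/5$ but not the exact order.

### 1.1. Literature Review

The closest work is Chen and Gallego (2021), whose model we adopt. If revenue is only Lipschitz, the optimal exponent is $(d+2)/(d+3)$ (Slivkins, 2014; Wang et al., 2025). If it is Lipschitz in the covariates and concave in the decision, the exponent is $(d+1)/(d+2)$ (Li et al., 2019; Akhavan et al., 2024). Multimodal revenue has been studied without covariates by Wang et al. (2021), and in a semiparametric model by Gong et al. (2026).

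A second line of work competes with a class of decision rules. For Lipschitz rules and Lipschitz losses, Cesa-Bianchi et al. (2017) obtain exponent $(d+2)/(d+3)$ under bandit feedback, and improve it by chaining when feedback is richer. See also Krishnamurthy et al. (2020) and, for two-point feedback, Eldowa and Gaillard (2026). Under our assumptions, the best bound we know from the literature comes from grids of mesh $h$, with a minimax bandit policy (Audibert and Bubeck, 2009) in each covariate cell. Its regret is $O(Th^2+\sqrt{Th^{-d-m}})$, which gives exponent $(d+m+2)/(d+m+4)$.

Several of our tools are borrowed. The upper bound describes a price rule from coarse to fine, as in chaining. It evaluates choices recursively, as in the sparse sampling planner of Kearns et al. (2002), and it uses sequential tests and a Calderón–Zygmund stopping argument.

The lower bound starts from moment matching (Lepski et al., 1999). It uses a norm of real-interpolation type (Bergh and Löfström, 1976), an iteration in the spirit of Nash and Moser, and round elimination (Miltersen et al., 1998). Iterated logarithms are familiar as round counts in parallel selection (Valiant, 1975) and batched bandits (Perchet et al., 2016). Here one appears in the regret, although the policy faces no batching constraint.

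## 2. Problem Formulation

In period $t=1,\dots,T$, the firm observes a covariate $X_t\in[0,1)^d$ and posts prices $p_t\in[0,1]^m$. It then collects a revenue $Z_t\in[0,1]$ with mean $f(X_t,p_t)$, where $f$ is measurable and unknown. Chen and Gallego's model has $m=1$ and $Z_t$ equal to $p_t$ times a purchase indicator. We write $|\cdot|$ for the maximum norm on prices.

### 2.1. Regret

A policy $\pi$ chooses $p_t$ from $X_t$, the past observations and its own randomness. With $f^*(x)=\max_pf(x,p)$, its regret is
$$R_\pi(T)=\sum_{t=1}^T\mathsf E\big[f^*(X_t)-f(X_t,p_t)\big].$$
The minimax regret is $\inf_\pi\sup R_\pi(T)$, where the supremum is over all instances satisfying Assumptions 1 and 2 with given constants.

### 2.2. Assumptions

**Assumption 1.** The covariates are i.i.d. with an arbitrary unknown law. Given $(X_t,p_t)$ and the past, the law of $Z_t$ depends only on $(X_t,p_t)$.

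**Assumption 2.** There are constants $L,M\ge1$ and a map $p^*$ into $[0,1]^m$ such that, for all $x,x',p$,
$$|p^*(x)-p^*(x')|\le L\|x-x'\|_2,\qquad 0\le f(x,p^*(x))-f(x,p)\le M|p-p^*(x)|^2 .$$

Local concavity is the reverse inequality. We use it only in Proposition 1.

**Assumption 3.** There is $M_0>0$ such that $f^*(x)-f(x,p)\ge M_0|p-p^*(x)|^2$ for all $x,p$.

*Remark 1.* Chen and Gallego's Assumption 3 implies both of our conditions. Apply its first part to singletons, and its third part to the smallest rectangle containing $x$ and $x'$. We need neither their Lipschitz condition on $f$ nor their conditions on aggregated revenue.

*Remark 2.* Consider demand $\alpha(x)G(p/s(x))$, where $\alpha$ is any measurable function into $[0,1]$ and $s$ is Lipschitz into $[1/2,1]$. Assumption 2 holds if $uG(u)$ has a bounded second derivative on $[0,2]$ and a global maximizer in $(0,1)$. Other peaks and flat stretches are allowed.

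The firm knows $T,d,m,L$ and $M$.

## 3. The PCD Algorithm

We call the policy Probe, Commit and Duel (PCD). It uses a real parameter $D$ with $D\ge d$ and $D>m$. When $d>m$, we take $D=d$. The remaining parameters are specified in Section 3.4.

### 3.1. Preliminary Concepts

We need bins that have both small diameter and nearly equal probability. There is a surjection $H:[0,1]\to[0,1]^d$ with $\|H(u)-H(u')\|_2\le c_d|u-u'|^{1/d}$ for a constant $c_d\ge1$ (Milne, 1980). Put
$$N_\ell=A2^{\lceil D\ell\rceil}\quad(0\le\ell\le K),\qquad S=N_K/2 .$$
Cut $[0,1]$ into $S$ equal closed segments, and assign each covariate to the first segment whose image contains it.

The first $T_0=\lceil8S\log(ST)\rceil$ customers receive arbitrary prices and provide empirical segment frequencies $\hat\mu_i$. We distribute the *labels* $1,\dots,N_K$ in order, giving $1+\lfloor S\hat\mu_i\rfloor$ of them to segment $i$. Any remaining labels go to the last segment. Each later customer gets a uniformly random label of her segment.

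**Definition 1.** The *bins of level $\ell$* are the $N_\ell$ equal runs of consecutive labels that partition $\{1,\dots,N_K\}$.

To keep every bin active, the firm pads the arrivals. At each step it tosses a fair coin. On heads it serves the next real customer. On tails it simulates a *fictitious* customer, who has a uniform label and yields zero revenue at every price. Fictitious customers use no real periods. Below, "customer" refers to this padded stream.

The firm keeps an *incumbent* $\phi$, which maps labels to prices. A proposed price outside $[0,1]^m$ is clipped to that cube when charged. Let $\delta_\ell=M4^{-\ell}$.

**Definition 2.** A *duel* of price $q$ in a level-$\ell$ bin, with parameter $s$, takes successive pairs of customers from the bin. It charges $q$ to the first and the incumbent price to the second, and accumulates the revenue differences. It stops and loses as soon as the sum is at most $-1/\delta_\ell$. Otherwise it stops after $n=\lceil6(s+1)/\delta_\ell^2\rceil$ pairs, and wins if the sum is at least $2n\delta_\ell$.

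A *round* executes a list of duels at one level, fixed in advance. Bins work in parallel, each running its duels consecutively. Customers not needed for a duel are charged the incumbent price. The round ends when all its duels have ended.

### 3.2. Intuition

A small bin has enough customers to test only a few prices. However, nearby bins have nearby optimal prices, so they can share the search. A large bin assigns different price windows to different small bins, observes where the incumbent is often beaten, and commits to a successful window.

That window need not contain $p^*$. It is enough that the same search, continued inside the window, finds improvements about as often. We ensure this by scoring each window with a sample run of the remaining search.

Since $D>m$, the number of bins grows faster with the scale than the number of windows. The scales at which we commit can therefore be spaced doubly exponentially, and $O(\log\log T)$ rounds suffice.

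### 3.3. Description of the Algorithm

**Algorithm 1 (PCD).**

1. Construct the labels and set $\phi\equiv0$.
2. In epoch $k=1,\dots,K$, perform the following *update* $Q$ times.
   - Keeping $\phi$ fixed, run Search$(\ell,s)$ with $s=k-\ell$, for $\ell=1,\dots,k$. Each search marks some level-$\ell$ bins with winning prices.
   - On each marked bin that lies in no larger marked bin, replace $\phi$ by the winning price.
3. Use $\phi$ for the rest of the horizon.

A search uses levels $\ell=j_0>j_1>\dots>j_J\ge0>j_{J+1}$. Bins of level $j_i$ are said to have *height* $i$. For $i\ge1$, such a bin contains $b_i=N_{j_{i-1}}/N_{j_i}$ bins of height $i-1$, called its *children*. Given an inherited price $q$, the *candidates* at height $i$ are
$$\mathcal A_i(q)=2^{-j_i}\mathbb Z^m\cap\big(q+2^{1-j_{i+1}}[-1,1)^m\big).$$
There are $a_i=2^{m(j_i-j_{i+1}+2)}$ of them. Our parameters make $\kappa_i=b_i/a_i$ an integer.

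A *profile* is a sequence $\mathbf r=(r_1,\dots,r_J)$ with $r_i\in\{1,R_i,R_i^2,\dots\}$ and $\prod_ir_i\le5^s$. Profiles let the search detect improvements that are large but rare.

**Search$(\ell,s)$.**

1. Draw a profile uniformly at random. Bins of height $J$ inherit the price $0$.
2. For $i=J,\dots,0$, use one round to run Probe$_i(B,q)$ on every bin $B$ of height $i$, with its inherited price $q$. If $i\ge1$, the children of $B$ inherit the returned price.
3. Mark the bins that score $1$ in the last round, with their returned prices.

**Probe$_0(B,q)$.** Duel every price in $\mathcal A_0(q)$. If some price wins, return one such price and the score $1$. Otherwise return the score $0$.

**Probe$_i(B,q)$, for $i\ge1$.**

1. Divide the children of $B$ into $\kappa_i$ groups of size $a_i$.
2. In each group, match the children to $\mathcal A_i(q)$ by a uniformly random bijection, and call Probe$_{i-1}(B',q')$ for each matched pair. Do this $r_i$ times, with all bijections independent.
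3. Let $Y(q')$ be the sum of the scores of candidate $q'$, divided by $\kappa_i$. Return a maximizer $\hat q$ of $Y$ and the score $\min\{1,(Y(\hat q)-R_i^{-2})^+\}$.

The duels requested by a probe depend on the bijections but not on any outcome. They can therefore be executed in one round. Each level-$\ell$ bin runs at most $5^sa_0$ duels per round.

### 3.4. Choice of Parameters

Let $A$ be the least power of two with $A\ge2(c_dL)^d$, and let
$$K=\Big\lceil\frac{\log_2(T/\log\log T)}{D+4}\Big\rceil .$$
In Search$(\ell,s)$, set
$$\gamma=\frac{D+m}{2m},\qquad\theta=\frac{D-m}{12},\qquad g=\frac{3m+6}{\theta}+\frac{s}{2m},$$
$$j_{i+1}=j_i-\lceil g\gamma^i\rceil,\qquad R_i=\big\lceil2^{\theta g\gamma^{i-1}}\big\rceil .$$
Here $J$ is the last index with $j_J\ge0$. Finally, $Q$ is the least integer with $(1-c_1)^Q\le1/8$, where $c_1=c_1(D,m)$ is the constant in Lemma 4.

## 4. Regret Analysis: Upper Bound

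**Theorem 1.** *Let Assumptions 1 and 2 hold, and let $D\ge d$ and $D>m$. There is $C=C(d,m,D,L,M)$ such that, for $T\ge16$,*
$$R_{\mathrm{PCD}}(T)\le C\,T^{\frac{D+2}{D+4}}(\log\log T)^{\frac2{D+4}} .$$
*In particular, this holds with $D=d$ whenever $d>m$.*

We outline the argument; Appendix B.1 contains the proof. Up to a small additive error, the expected number of bins that a search marks is at least a constant times the number in which the incumbent can be substantially improved. Summing over levels, an update removes a constant fraction of the incumbent's loss, up to $O(4^{-k})$.

The expected loss per customer in epoch $k$ is therefore $O(4^{-k})$. The epoch lasts $O(2^{(D+4)k}\log\log T)$ steps in expectation. Duels abandon bad prices early, so experimentation does not change the order of the epoch's regret.

Under local concavity, the incumbent already indicates where to look. The hierarchy of probes can then be replaced by one duel per bin.

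**Proposition 1.** *Let Assumptions 1–3 hold, with $M_0$ known. For all $d,m\ge1$, a variant of PCD has regret at most $CT^{(d+2)/(d+4)}$, where $C=C(d,m,L,M,M_0)$.*

This matches the order of the lower bound in Theorem 2 of Chen and Gallego (2021).

## 5. Regret Analysis: Lower Bound

We first describe the instances. Covariates are uniform on the cube. Only one product is ever bought, and $p$ denotes its price. The base revenue is
$$f_0(p)=p(1-p)\ \text{ for }p\le1/2,\qquad f_0(p)=1/4\ \text{ for }p\ge1/2 .$$

We place disjoint cubes of side $\epsilon$, called *cells*, in the covariate space. We also use price *slots* $[y_w-\epsilon,y_w+\epsilon)$ with centers $y_w=1/2+(2w-1)\epsilon$. Let $\psi(u)=((1-u^2)^+)^2$ and $\Delta=\epsilon^2/4$. Outside the cells, $f=f_0$. In the cell centered at $c$,
$$f(x,p)=f_0(p)+\Delta\,\chi(x)\sum_wz(c,w)\,\psi\Big(\frac{p-y_w}\epsilon\Big),\qquad\chi(x)=\prod_{i=1}^d\psi\Big(\frac{2(x_i-c_i)}\epsilon\Big).\tag{1}$$
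A customer buys with probability $f(x,p)/p$.

Each cell has one *planted* slot with $z=1$. Its other slots are *decoys*, with $z\in[0,1/2]$. The planted slots are drawn from coarse to fine so that the optimal price is Lipschitz. Demand is decreasing in price, and $f$ and its gradient are Lipschitz uniformly in $\epsilon$.

**Theorem 2.** *For every $d,m\ge1$, there is $c=c(d)>0$ with the following property. For all sufficiently large $T$ and every policy $\pi$, some instance (1) satisfies Assumptions 1 and 2 with $L=M=1$ and has*
$$R_\pi(T)\ge c\,T^{\frac{d+2}{d+4}}(\log\log T)^{\frac2{d+4}} .$$
*Consequently, this is the exact order of the minimax regret whenever $d>m$.*

Evaluating one slot in one cell takes about $\Delta^{-2}$ customers from that cell. We show that the firm has to wait this long on the order of $\log\log T$ times in succession.

The main obstacle is that the firm could try to shorten each wait by pooling weak evidence from many cells. We prevent this by choosing the law of the decoys recursively (Lemma 5). Even after $\tau\Delta^{-2}$ observations of *every* cell and slot, a large region containing planted slots is almost indistinguishable from one containing only decoys. The constant $\tau>0$ does not depend on the size of the region. Appendix B.2 gives the proof.

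## 6. Future Research

The exact order remains open for $d\le m$ without concavity. For $d=m=1$, our bounds are $\Omega(T^{3/5}(\log\log T)^{2/5})$ and $O(T^{3/5+\varepsilon})$ for every $\varepsilon>0$. Our constants are also large, and it would be useful to find a policy with the same rate that performs well over short horizons.

## Appendix A. Table of Notations

| Symbol | Meaning |
|---|---|
| Loss of a customer | $f^*(X)-f(X,p)$ if real, and $0$ if fictitious |
| $\nu(B)$ | Probability that a customer of the padded stream falls in $B$ |
| $\Gamma(\phi)$ | Expected loss per customer under the incumbent $\phi$ |
| $\Gamma_B$ | The same expectation, conditional on the bin $B$ |
| $G(B,q)$ | Expected revenue of $q$ minus that of $\phi$, conditional on $B$ |
| $c,C$ | Positive constants that depend only on the fixed problem parameters |

## Appendix B. Proofs

### B.1. Upper Bound in Section 4

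Extend $p^*$ continuously to the closed cube. Let $\mathcal X(B)$ be the image under $H$ of the segments that own a label in $B$. These sets are nonempty, and they are nested when the bins are nested.

**Lemma 1.** *(i) With probability at least $1-1/T$, every bin $B$ of every level $\ell$ satisfies $1/(2N_\ell)\le\nu(B)\le3/N_\ell$.*

*(ii) Every level-$\ell$ bin has a center $y(B)$ and an anchor $q^*(B)\in2^{-\ell}\mathbb Z^m$ such that, for all $x\in\mathcal X(B)$,*
$$|y(B)-p^*(x)|\le2^{-\ell-1},\qquad|q^*(B)-p^*(x)|\le2^{-\ell}.$$

*Proof.* Let $\mu_i$ be the probability of segment $i$. If $\mu_i\ge1/S$, Chernoff's bound gives $\mathsf P(\hat\mu_i<\mu_i/2)\le e^{-T_0/(8S)}\le1/(ST)$. Outside these events, $\mu_i\le\max\{2\hat\mu_i,1/S\}$ for all $i$. Segment $i$ has at least $\max\{1,S\hat\mu_i\}$ labels, so a real customer receives any given label with probability at most $4/N_K$. Mixing with uniform labels proves (i).

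The labels of $B$ belong to consecutive segments of total length at most $2/N_\ell$. Hence $p^*(\mathcal X(B))$ has diameter at most $Lc_d(2/N_\ell)^{1/d}\le2^{-\ell}$. Take $y(B)$ to be the center of its bounding box, and round it to obtain $q^*(B)$. ∎

We condition on labels satisfying (i), and let arrivals continue beyond $T$ so that every epoch is completed. Customers in distinct bins of one level form independent i.i.d. sequences, and each duel uses fresh customers. Given the list of duels in a round, their outcomes are therefore independent. Within a search, the law of an outcome depends only on the bin and the price.

**Lemma 2.** *Consider a duel, and write $\delta=\delta_\ell$ and $G=G(B,q)$. Let $\tau$ be the number of pairs it uses.*

1. *If $G\ge3\delta$, it wins with probability at least $1/2$.*
2. *$(\delta-G)^+\,\mathsf P(\text{win})\le\delta e^{-3(s+1)}$.*
3. *$-G\,\mathsf E\tau\le1+1/\delta$.*

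*Proof.* The partial sums $S_t$ have i.i.d. increments in $[-1,1]$ with mean $G$. If $G\ge3\delta$, Hoeffding's lemma shows that $e^{-6\delta S_t}$ is a supermartingale. The lower barrier is thus reached with probability at most $e^{-6}$. Also $\mathsf P(S_n<2n\delta)\le e^{-n\delta^2/2}\le e^{-3}$. This proves part 1.

For part 2, suppose $G\le\delta$ and put $u=2-G/\delta\ge1$. By Hoeffding's inequality, the left side is at most $\delta(u-1)e^{-3(s+1)u^2}\le\delta e^{-3(s+1)}$. Part 3 follows from Wald's identity and $S_\tau\ge-1-1/\delta$. ∎

Call a level-$\ell$ bin *poor* if $\Gamma_B\ge4\delta_\ell$. No level-$0$ bin is poor. Call a poor bin *critical* if the level-$(\ell-1)$ bin containing it is not poor. Losses are nonnegative, so Lemma 1(i) shows that a critical bin satisfies
$$4\delta_\ell\le\Gamma_B\le C_1\delta_\ell,\qquad C_1=96\cdot2^{D+1}.\tag{2}$$
Let $\sigma_\ell$ be the fraction of level-$\ell$ bins that are critical.

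**Lemma 3.** *The expected fraction of level-$\ell$ bins marked by Search$(\ell,s)$ is at least $c\sigma_\ell-C5^{-s}$, where $c$ and $C$ depend only on $D$ and $m$.*

*Proof.* **Step 1: the parameters.** We have $D-m\gamma=6\theta$ and $\theta g\ge3m+6$. Therefore
$$\log_2\kappa_i\ge6\theta g\gamma^{i-1}-3m-1\ge5\theta g\gamma^{i-1}+5 .$$
Thus $\kappa_i$ is a power of two with $\kappa_i\ge R_i^5$. The definitions also give $a_0\le C2^{s/2}$, $R_i\ge2^{9\gamma^{i-1}}$ and $5^s\le2^{6mg}$.

Let $\mathcal R_i$ be the set of length-$i$ prefixes of profiles. Write $\langle\mathbf r\rangle$ for the product of the entries of $\mathbf r$. If $r_h=R_h^{t_h}$, then $\langle\mathbf r\rangle\le5^s$ forces $\sum_ht_h\gamma^{h-1}\le6m/\theta$. Hence $\#\mathcal R_i\le\Lambda$ for a constant $\Lambda=\Lambda(D,m)$. Moreover,
$$\prod_{i\ge1}\Big(1-\frac2{R_i}\Big)\ge c,\qquad\sum_{i\ge1}\min\{5^{-s},R_i^{-1}\}\le C5^{-s},\qquad\sum_{i\ge1}a_ie^{-R_i/3}\le C5^{-s}.\tag{3}$$
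The first bound follows from the growth of $R_i$. For the second, all but a bounded number of indices have $\gamma^{i-1}\ge12m/\theta$, and then $R_i^{-1}\le5^{-s}2^{-\gamma^{i-1}}$. For the third, $a_i\le2^{3m}R_i^{m\gamma/\theta}$ and $5^s\le R_i^{6m/\theta}$, so $5^sa_ie^{-R_i/3}\le C/R_i$.

**Step 2: one probe.** Let $v_i^{\mathbf r}(B,q)$ be the expected score of Probe$_i(B,q)$. It depends on the profile only through $r_1,\dots,r_i$. For $i\ge1$, let $u(q')$ be the average of $v_{i-1}^{\mathbf r}(B',q')$ over the children $B'$ of $B$. Then $\kappa_iY(q')$ is a sum of independent variables in $[0,1]$, and $\mathsf EY(q')=r_iu(q')$.

If $r_iu(q')\le1$, Bernstein's inequality gives
$$\mathsf P\big(Y(q')>r_iu(q')+R_i^{-2}\big)\le e^{-\kappa_iR_i^{-4}/3}\le e^{-R_i/3}.$$
Outside these events, the score is at most $r_iu(\hat q)$. Hence
$$v_i^{\mathbf r}(B,q)\le r_i\,\mathsf Eu(\hat q)+a_ie^{-R_i/3}.\tag{4}$$

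Conversely, suppose a candidate satisfies $1/R_i<r_iu(q')\le1$. The score is at least $\min\{1,Y(q')\}-R_i^{-2}$, and $\operatorname{Var}Y(q')\le1/\kappa_i\le R_i^{-4}$. Therefore
$$v_i^{\mathbf r}(B,q)\ge r_iu(q')-2R_i^{-2}\ge(1-2/R_i)\,r_iu(q').\tag{5}$$

**Step 3: the top scores are large.** For $B$ of height $i<J$, let $q^\uparrow(B)$ be the anchor of the height-$(i+1)$ bin containing it. At height $J$, put $q^\uparrow(B)=0$. Lemma 1(ii) and $j_{J+1}<0$ imply $q^*(B)\in\mathcal A_i(q^\uparrow(B))$. Define
$$W_i=\frac1{N_{j_i}}\sum_{B\text{ of height }i}\ \sum_{\mathbf r\in\mathcal R_i}\frac{v_i^{\mathbf r}(B,q^\uparrow(B))}{\langle\mathbf r\rangle}.$$
A poor bin of level $\ell$ has $G(B,q^*(B))\ge\Gamma_B-\delta_\ell\ge3\delta_\ell$, by Assumption 2. Thus $W_0\ge\sigma_\ell/2$.

Fix $B$ of height $i\ge1$ and $\mathbf r\in\mathcal R_{i-1}$. Suppose $u=u(q^*(B))>0$, and let $r$ be the power of $R_i$ with $1/R_i<ru\le1$. There are two cases.

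- If $(\mathbf r,r)\in\mathcal R_i$, then by (5) its summand in $W_i$ is at least $(1-2/R_i)u/\langle\mathbf r\rangle$.
- Otherwise $r\langle\mathbf r\rangle>5^s$ and $r\ge R_i$, so $u/\langle\mathbf r\rangle\le\min\{5^{-s},R_i^{-1}\}$.

Summing $u/\langle\mathbf r\rangle$ over $\mathbf r$ and averaging over $B$ gives $W_{i-1}$. Hence
$$W_i\ge(1-2/R_i)W_{i-1}-\Lambda\min\{5^{-s},R_i^{-1}\}.$$
By (3), $W_J\ge c\sigma_\ell-C5^{-s}$.

**Step 4: committing preserves the scores.** For a fixed profile, let $V_i$ be the expected average score of the height-$i$ bins in the round for height $i$. By (4), $V_i\le r_iV_{i-1}+a_ie^{-R_i/3}$. With (3), this gives $V_0\ge V_J/\langle\mathbf r\rangle-C5^{-s}$. Averaging over profiles, the expected fraction marked is at least $W_J/\Lambda-C5^{-s}$. ∎

**Lemma 4.** *There is $c_1=c_1(D,m)\in(0,1)$ such that an update from $\phi$ to $\phi'$ in epoch $k$ satisfies*
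$$\mathsf E[\Gamma(\phi')\mid\phi]\le(1-c_1)\Gamma(\phi)+C\delta_k .$$

*Proof.* The maximal poor bins of levels at most $k$ are disjoint and critical. Their complement is a union of level-$k$ bins that are not poor. By (2),
$$\Gamma(\phi)\le4\delta_k+3C_1\sum_{\ell=1}^k\delta_\ell\sigma_\ell .\tag{6}$$

For a marked bin $B$, let $q_B$ be its winning price and $\delta_B$ the value of $\delta_\ell$ at its level. For each label, the sum of $\delta_B$ over the marked bins containing it is at most $4/3$ times the largest term. Therefore
$$\Gamma(\phi)-\Gamma(\phi')=\sum_{B\text{ maximal marked}}\nu(B)G(B,q_B)\ge\sum_{B\text{ marked}}\nu(B)\Big[\tfrac34\delta_B-\big(\delta_B-G(B,q_B)\big)^+\Big].$$
Apply Lemma 3 to the first term. Apply Lemma 2(2) to the $a_0$ duels of each bin in the last round of each search, noting that $a_0e^{-3s}\le C5^{-s}$. The expected improvement is at least
$$c\sum_\ell\delta_\ell\sigma_\ell-C\sum_\ell\delta_\ell5^{-(k-\ell)} .$$
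The second sum is at most $5\delta_k$. Now use (6). ∎

*Proof of Theorem 1.* Let $x_k$ be the expectation of $\Gamma(\phi)$ at the end of epoch $k$. Lemma 4 gives $x_k\le x_{k-1}/8+C4^{-k}$, with $x_0\le1$. Thus $x_k\le C4^{-k}$. By Lemma 4 again, $\mathsf E\Gamma(\phi)\le C4^{-k}$ for every incumbent in epoch $k$.

Consider a round of Search$(\ell,s)$ and condition on its past. Each bin needs at most $y=14(s+1)16^\ell5^sa_0$ customers. By Chernoff's bound, the round lasts more than $t\ge4N_\ell y$ steps with probability at most $N_\ell e^{-t/(16N_\ell)}$. Since $\log N_\ell\le Cy$, its expected length is at most $CN_\ell y$.

Split each customer's loss into the loss under $\phi$ and the additional loss from deviating from $\phi$. By Wald's identity, the first part contributes $\Gamma(\phi)$ times the expected length. The decision to deviate depends only on the past and the customer's level-$\ell$ bin. So the second part contributes $-G\,\mathsf E\tau\le2\cdot4^\ell$ per duel, by Lemma 2(3).

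With $\ell=k-s$, the unconditional expected loss in the round is therefore at most
$$CN_\ell\,5^s2^{s/2}\big[(s+1)16^\ell4^{-k}+4^\ell\big]\le C\,2^{(D+2)k}(s+1)\Big(\frac{5\sqrt2}{2^{D+2}}\Big)^s .$$
This is summable in $s$, because $D\ge1$ and $5\sqrt2<8$.

If $J\ge1$, then $\gamma^{J-1}\le\ell\le K$. Each search thus has at most $\bar J=C\log\log T$ rounds. Since losses are nonnegative, completing the epochs beyond period $T$ can only increase their total. Failure of Lemma 1(i) contributes at most $1$. We obtain
$$R_{\mathrm{PCD}}(T)\le T_0+1+C\bar J\,2^{(D+2)K}+CT4^{-K}.\tag{7}$$
Finally, $T_0\le C2^{DK}\log T\le C2^{(D+2)K}$. Substituting $K$ proves the theorem. ∎

*Proof of Proposition 1.* Take $D=d$ and $K=\lceil(\log_2T)/(d+4)\rceil$. Put $h=2+2\sqrt{2C_1M/M_0}$. Replace Search by the following two rounds.

1. In each level-$\ell$ bin, observe $n$ customers under the incumbent, with $n$ as in Definition 2.
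2. Suppose the first real customer in the bin was the $i$th, and was charged $q$. Duel one price drawn uniformly from $q+h\sqrt i\,2^{-\ell}[-1,1]^m$, and mark the bin if it wins. Do nothing in bins that had no real customer.

Let $B$ be critical, and let $\rho$ be the probability that a customer in $B$ is real. Then $\rho\ge\Gamma_B\ge4\delta_\ell$, so $4/\rho\le n$. The index of the first real customer is geometric, and lies in $[1/(4\rho),4/\rho]$ with probability at least $1/2$.

Independently of this index, her loss has mean $\Gamma_B/\rho$. By (2), Markov's inequality and Assumption 3, with probability at least $1/2$ her price satisfies
$$|q-p^*(X)|\le\sqrt{2C_1M/M_0}\;2^{-\ell}\rho^{-1/2}.$$

On both events, the sampling cube contains $y(B)+2^{-\ell-1}\rho^{-1/2}[-1,1]^m$. The draw falls in this smaller cube with probability at least $(4h)^{-m}$. Such a price has expected loss at most $\rho M4^{-\ell}/\rho=\delta_\ell$ in $B$, so it wins with probability at least $1/2$.

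The conclusion of Lemma 3 therefore holds, with $c$ also depending on $M/M_0$. The remaining arguments did not use $D>m$. They apply with $a_0=1$, $\bar J=2$ and the corresponding constant $Q$. Inequality (7) proves the claim. ∎

### B.2. Lower Bound in Section 5

Notation introduced in this subsection is independent of Appendix B.1, and constants depend only on $d$. Put $\zeta=2d+1$ and define
$$u_{j+1}=u_j+\Big\lfloor\frac{u_j}{36\zeta}\Big\rfloor,\qquad a_j=2^{u_j},\qquad b_j=a_j^{2d},\qquad v_j=a_jb_j=a_j^\zeta,$$
$$w_j=\prod_{i<j}a_i,\qquad n_j=\prod_{i<j}b_i .$$
Choose the integer $u_0\ge36\zeta$ so large that $\sum_ja_j^{-1/4}\le1/(8\zeta)$. Note that
$$1+\frac1{72\zeta}\le\frac{u_{j+1}}{u_j}\le1+\frac1{36\zeta}.\tag{8}$$

A level-$0$ *block* is a cell, and a level-$(j+1)$ block consists of $b_j$ level-$j$ blocks. A level-$j$ *unit* is the product of a level-$j$ block with a window of $w_j$ consecutive slots. We view a level-$(j+1)$ unit as a table of $v_j$ level-$j$ units, with $a_j$ rows (windows) and $b_j$ columns (blocks).

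A *decoy law* on a unit is a probability law for its entries $z(c,w)$ under which all entries lie in $[0,1/2]$. Given decoy laws $F_j$ on level-$j$ units, we define *planted laws* $P_j$ as follows.

- Under $P_0$, the single entry equals $1$.
- Under $P_{j+1}$, one row is chosen uniformly and its units are drawn from $P_j$. All other units are drawn from $F_j$. The draws are independent given the row.

Call the units drawn from the laws $P_j$ *planted*. At each level, every cell belongs to exactly one planted unit.

Now observe $N$ independent Bernoulli$(1/2+2\Delta z)$ variables for each entry $z$ of a unit. For a signed measure $E$ on the entries, let $\overline E$ be the induced signed measure on these observations. Let $\|\overline E\|_1$ be the sum of the absolute values of its masses. The map $E\mapsto\overline E$ is linear and respects products.

**Lemma 5.** *There is $\tau=\tau(d)>0$ such that, whenever $N\ge1$ and $N\Delta^2\le\tau$, the decoy laws can be chosen to satisfy*
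$$\|\overline{P_j}-\overline{F_j}\|_1\le v_j^{-9}\qquad\text{for all }j\ge0 .$$

*Proof.* **Step 1: a stronger norm.** For a decoy law $F$ and an integer $k\ge0$, let $\mathcal B_k(F)$ consist of the signed measures $E$ of total mass zero with
$$-F\le E\le F,\qquad\|\overline E\|_1\le2^{-k}.$$
This set is symmetric and closed under countable convex combinations. For each of its members, $F\pm E$ are decoy laws. For $0<\beta\le1$, define
$$\|X\|_{F,\beta}=\inf\Big\{\sum_{k\ge0}c_k2^{-\beta k}:\ X=\sum_{k\ge0}c_k\overline{E_k},\ c_k\ge0,\ E_k\in\mathcal B_k(F)\Big\}.$$
This quantity is homogeneous, countably subadditive, nonincreasing in $\beta$, and at least $\|X\|_1$. It has two further properties.

- If $F'\ge F/4$, then $\|X\|_{F',\beta}\le4\|X\|_{F,\beta}$, because $\frac14\mathcal B_k(F)\subseteq\mathcal B_k(F')$.
- We have $\|X\otimes X'\|_{F\otimes F',\beta}\le\|X\|_{F,\beta}\|X'\|_{F',\beta}$, because $\mathcal B_k(F)\otimes\mathcal B_l(F')\subseteq\mathcal B_{k+l}(F\otimes F')$. Similarly, $\|X\otimes\overline{F'}\|_{F\otimes F',\beta}\le\|X\|_{F,\beta}$.

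Let $\Sigma_r(X)$ be the sum of the $r$ tensor products having $X$ in one position and $\overline F$ in the other $r-1$. If $\|X\|_{F,\beta}\le x\le1/r$, expanding the product gives
$$\big\|(\overline F+X)^{\otimes r}-\overline F^{\otimes r}-\Sigma_r(X)\big\|_{F^{\otimes r},\beta}\le(1+x)^r-1-rx\le(rx)^2.\tag{9}$$

Put $\beta_j=1/(8\zeta)+\sum_{i<j}a_i^{-1/4}$, so that $\beta_j\le1/(4\zeta)$. We construct $F_j$ inductively with
$$\|\overline{P_j}-\overline{F_j}\|_{F_j,\beta_j}<v_j^{-9}.\tag{10}$$

**Step 2: one entry.** Let $\rho\le1/8$ be a power of $1/2$, and put $\tau=\rho^2/16$. Write $[z]$ for the point mass at $z$. Coding the observations as signs $\sigma_i$, we have
$$\overline{[z]}(\sigma)=2^{-N}\prod_{i=1}^N(1+4\Delta z\sigma_i)=\sum_lz^lA_l(\sigma).$$
Orthogonality and Cauchy–Schwarz give $\|A_l\|_1\le(4\Delta)^l\binom Nl^{1/2}\le\rho^l$.

Let $L_0=[0]$. For $r\ge1$, let $L_r$ be the signed measure on $\{i/(2r):0\le i\le r\}$ given by the Lagrange weights for extrapolation to $1$. Then $\int z^l\,dL_r=1$ for $0\le l\le r$. Its total variation is at most
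$$\sum_{i=0}^r\frac{(2r)^r}{i!\,(r-i)!}\le(4e)^r\le11^r.$$
It follows that $\|\overline{L_r}-\overline{[1]}\|_1\le4\cdot11^r\rho^{r+1}$.

Set $E_r=(L_r-L_{r-1})/(4\cdot22^r)$ for $r\ge1$. This measure has mass zero, total variation at most $2^{-r-1}$, and $\|\overline{E_r}\|_1\le\rho^r$. Let $F_0$ be the sum of the variation measures of the $E_r$, with the remaining mass placed at $0$.

Then $F_0\ge[0]/2$, so $-F_0\le[0]-F_0\le F_0$. Also $\|\overline{[0]}-\overline{F_0}\|_1\le\sum_{l\ge1}(\rho/2)^l\le\rho$. The identity
$$\overline{P_0}-\overline{F_0}=\big(\overline{[0]}-\overline{F_0}\big)+\sum_{r\ge1}4\cdot22^r\,\overline{E_r}$$
bounds the norm in (10) by $\rho^{\beta_0}+4\sum_{r\ge1}(22\rho^{\beta_0})^r$. This is less than $v_0^{-9}$ for a sufficiently small $\rho=\rho(d)$.

**Step 3: the next decoy law.** Assume (10) at level $j$ and drop the subscript $j$. Put $\lambda=v^{-9}$ and $\eta=a^{-1/4}$. Choose a representation
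$$X=\overline P-\overline F=\sum_kc_k\overline{E_k},\qquad E_k\in\mathcal B_k(F),\qquad\sum_kc_k2^{-\beta k}\le\lambda .$$
Let $k_0$ be the least integer with $2^{-\beta k_0}\le v^{-6}$, and put $U=\sum_{k<k_0}c_kE_k$. Then $-v^{-3}F\le U\le v^{-3}F$ and $\|\overline U\|_{F,\beta}\le\lambda$.

Define decoy laws on the table by
$$G=(F+2U/a)^{\otimes v},\qquad G_k^\pm=(F\pm E_k)^{\otimes v}\quad(k\ge k_0).$$
With weights $\omega_k=\frac12(1-2^{-\eta})2^{-\eta(k-k_0)}$, which sum to $1/2$, set
$$F_{j+1}=\tfrac12G+\sum_{k\ge k_0}\omega_k\,\frac{G_k^++G_k^-}2 .$$
We have $\omega_k\ge\frac\eta42^{-\eta k}$. Also $G\ge\frac12F^{\otimes v}$, so $F_{j+1}\ge\frac14F^{\otimes v}$.

**Step 4: the next error.** Write $\Pi=\overline F^{\otimes v}$ and $\Sigma=\Sigma_v$. Let $\mathcal O(x)$ denote a term whose $\|\cdot\|_{F^{\otimes v},\beta}$ norm is at most $x$. Each position of the table lies in the planted row with probability $1/a$. Hence (9) gives
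$$\begin{aligned}
\overline{P_{j+1}}&=\Pi+\tfrac1a\Sigma(X)+\mathcal O(b^2\lambda^2),\\
\overline G&=\Pi+\tfrac2a\Sigma(\overline U)+\mathcal O(4b^2\lambda^2),\\
\overline{G_k^\pm}&=\Pi\pm\Sigma(\overline{E_k})+\mathcal O(v^24^{-\beta k}).
\end{aligned}$$
For $k\ge k_0$, we have $v^24^{-\beta k}\le v^{-4}2^{-\beta k}\le v^{-10}$. The terms containing $U$ cancel in the difference, so
$$\begin{aligned}
\overline{P_{j+1}}-\overline{F_{j+1}}
&=\frac1a\sum_{k\ge k_0}c_k\Sigma(\overline{E_k})+\mathcal O\big(3b^2\lambda^2+\tfrac12v^{-10}\big)\\
&=\frac1a\sum_{k\ge k_0}c_k\frac{\overline{G_k^+}-\overline{G_k^-}}2+\mathcal O(v^{-10}).
\end{aligned}\tag{11}$$
The second line incurs an additional error of at most $\lambda v^{-4}$.

The measure $\omega_k(G_k^+-G_k^-)/2$ has mass zero and lies between $-F_{j+1}$ and $F_{j+1}$. Replacing one factor at a time gives $\|\overline{G_k^+}-\overline{G_k^-}\|_1\le2v2^{-k}$. The measure thus belongs to $\mathcal B_{k-\log_2v}(F_{j+1})$, whose index is a nonnegative integer.

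In the norm $\|\cdot\|_{F_{j+1},\beta+\eta}$, the main term in the second line of (11) is therefore at most
$$\frac1a\sum_{k\ge k_0}\frac{c_k}{\omega_k}\big(v2^{-k}\big)^{\beta+\eta}\le\frac{4v^{\beta+\eta}}{a\eta}\,\lambda\le4a^{-1/2}\lambda .$$
Here we used $v^{\beta+\eta}\le a^{1/4}$. The remainder has norm at most $4v^{-10}=4\lambda/v$. The total is at most $8a^{-1/2}\lambda<a^{-1/4}\lambda$, which is at most $v_{j+1}^{-9}$ by (8). This proves (10) at level $j+1$. ∎

**Lemma 6.** *Use the laws of Lemma 5. Fix a cell of a level-$j$ unit with law $P_j$, and let $i<j$. Let $V$ be the window of the planted level-$i$ unit to which that cell belongs. Then $V$ is uniform over $w_j/w_i$ values, and each value $y$ satisfies*
$$\big\|\overline{P_j(\cdot\mid V=y)}-\overline{P_j}\big\|_1\le1/a_i .$$

*Proof.* Uniformity follows from the independent choices of rows. Let $e_l$ be the largest such distance for a level-$l$ unit, with $e_i=0$.

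Given $V$, a level-$(l+1)$ unit has a product law. One factor is a conditioned $P_l$, another $b_l-1$ factors are $P_l$, and the rest are $F_l$. Its observations are thus within $e_l+b_lv_l^{-9}$ of $\overline{F_l}^{\otimes v_l}$. Similarly, $\overline{P_{l+1}}$ is within $b_lv_l^{-9}$ of that product. Therefore
$$e_j\le2\sum_{l\ge i}b_lv_l^{-9}\le2\sum_{l\ge i}a_l^{-8}\le1/a_i .\qquad∎$$

*Proof of Theorem 2.* For a constant $c_0\in(0,1]$ chosen below, set
$$R=\lfloor c_0\log\log T\rfloor,\qquad\epsilon=(\tau R/T)^{1/(d+4)},\qquad N=2\lfloor8\tau\epsilon^{-4}\rfloor .$$
Then $N\Delta^2\le\tau$ and $N/2=\lfloor8\epsilon^dT/R\rfloor$.

**Step 1: placing the cells.** Arrange the $b_j$ sub-blocks of a level-$(j+1)$ block in a grid with $a_j^2$ per side and gaps $2w_j\epsilon$. A level-$j$ block then fits in a cube of side $h_j\epsilon$, where
$$h_0=1,\qquad h_{j+1}=a_j^2(h_j+2w_j).$$
Since $w_j/h_j\le2^{-j}$, we have $h_j\le e^4n_j^{1/d}$.

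Let $J$ be maximal with $4h_J\epsilon\le1$. By (8), $J\ge c\log\log T$ for large $T$, with $c$ independent of $c_0$. Place $\lfloor1/(3h_J\epsilon)\rfloor^d$ level-$J$ blocks in the unit cube, separated by at least $2h_J\epsilon$. They contain at least $c\epsilon^{-d}$ cells in total. The $w_J$ slots fit in $[1/2,1]$. Draw the entries over each level-$J$ block independently from $P_J$.

**Step 2: checking Assumption 2.** On each cell, let $p^*$ be the center of the planted slot. Consider two cells in different level-$j$ blocks of the same level-$(j+1)$ block. Their planted slots lie in a common window of $w_j$ slots. Their prices thus differ by at most $2w_j\epsilon$, which is at most the distance between the cells. Cells in different level-$J$ blocks are handled in the same way. So $p^*$ extends to a $1$-Lipschitz function into $[1/2,1]$. If $m>1$, take its other coordinates to be constant.

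In a cell, the loss $f^*(x)-f(x,p)$ is bounded as follows.

- In the planted slot, it is at most $2\Delta(p-p^*)^2/\epsilon^2$.
- At other prices $p\ge1/2$, it is at most $\Delta$.
- At prices $p<1/2$, it is at most $\Delta+(1/2-p)^2$.

Each bound is at most $(p-p^*)^2$. Outside the cells, every $p\ge1/2$ is optimal and the same inequality holds.

**Step 3: generating the purchases.** Give each pair $(c,w)$ an infinite list of independent Bernoulli$(1/2+2\Delta z(c,w))$ variables. When a customer in cell $c$ is offered a price $p$ in slot $w$, use the next variable $\xi$ of that list. Let her buy with probability
$$\frac{\alpha\xi+(1-\alpha)/2}{2p},\qquad\alpha=\chi(x)\,\psi\big((p-y_w)/\epsilon\big).$$
This reproduces (1). Purchases in all other periods do not depend on $z$.

Divide the horizon into $R$ *stages* of $\lfloor T/R\rfloor$ periods, ignoring any remainder. The *core* of a cell is the concentric cube of half its side. Call a covariate sequence *regular* if both of the following hold.

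- Every cell receives at most $N/2$ customers in each stage.
- Every core receives at least $2^{-d-2}\epsilon^dT$ customers over all stages.

By Chernoff's bound and a union bound, the sequence is regular with probability at least $1/2$ for large $T$. Fix a regular sequence, the policy's randomness, and the auxiliary randomness that turns list entries into purchases. The run is now a deterministic function of the lists.

**Step 4: the progress made in one stage.** By (8), $\log n_j\le Cu_j$. Hence there is an integer $s=s(d)$ such that
$$w_{j+s}/w_j\ge a_jn_j\qquad\text{for all }j.\tag{12}$$
Choose $c_0$ so that $Rs\le J/2$, and put $j_r=J-rs$.

Call a pair $(c,w)$ *heavy* once more than $N/2$ variables of its list have been used. By regularity, each cell has at most $R$ heavy pairs during the stages. Fix a cell $c$. Let $\mathcal E_r$ be the event that its planted level-$j_r$ unit contains no heavy pair at the end of stage $r$. The event $\mathcal E_0$ is certain. We claim that
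$$\mathsf P(\mathcal E_{r-1}\setminus\mathcal E_r)\le(R+1)/a_{j_r}.\tag{13}$$

Let $\mathcal U$ be the planted level-$j_{r-1}$ unit of $c$. Let $Y$ consist of the first $N$ variables of every list in $\mathcal U$. Let $V$ be the window of the planted level-$j_r$ unit of $c$. Index both $Y$ and $V$ relative to $\mathcal U$. Condition on the position of $\mathcal U$ and on all lists outside it. By construction, the entries of $\mathcal U$ still have law $P_{j_{r-1}}$.

Consider a modified run in which the lists in $\mathcal U$ are replaced by zeros after their $N$th variable. On $\mathcal E_{r-1}$, the actual run uses at most $N/2+N/2$ variables of each such list through stage $r$. The two runs therefore agree through that stage.

In the modified run, let $\mathcal H(Y)$ be the set of level-$j_r$ windows of $\mathcal U$ that, at the end of stage $r$, contain a heavy pair over the level-$j_r$ block of $c$. Under our conditioning this set is a function of $Y$ alone, and it has at most $Rn_{j_r}$ elements. The event $\mathcal E_{r-1}\setminus\mathcal E_r$ implies $V\in\mathcal H(Y)$. Averaging Lemma 6 over the values of $V$ gives
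$$\mathsf P\big(V\in\mathcal H(Y)\big)\le\frac{Rn_{j_r}}{w_{j_{r-1}}/w_{j_r}}+\frac1{a_{j_r}} .$$
With (12), this proves (13).

**Step 5: the regret.** We have $a_{j_r}\ge2^{J/2}$ and $R\le J$. Summing (13) therefore gives $\mathsf P(\mathcal E_R)\ge1/2$ for large $T$.

On $\mathcal E_R$, the planted slot of $c$ is used at most $N/2\le8\epsilon^dT/R$ times during the stages. For large $T$, at least $2^{-d-3}\epsilon^dT$ customers in the core of $c$ thus receive a price outside that slot. Each of them loses at least $\Delta\chi(x)/2\ge2^{-d-1}\Delta$.

Sum over the cells and remove the conditioning. The regret averaged over the prior is at least
$$c\,\Delta T=\tfrac c4\,T\,(\tau R/T)^{2/(d+4)} .$$
Some instance has at least this regret. Since $R=\lfloor c_0\log\log T\rfloor$, the theorem follows. ∎
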